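# Sharp Limits of Robust Subspace Recovery with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component regression depends on a subspace estimated from training data, and an attacker who adds rows to the data can move that subspace. We determine how much of this step survives when $\gamma n$ arbitrary rows are added to $n$ Gaussian rows. No learner can guarantee more than a fraction $(1+\gamma)^{-2}$ of the variance of a principal component. Maximizing the product of the absolute projections guarantees this fraction, for every covariance and every $\gamma$. For a signal of rank one or two with variance $\lambda$ in unit noise, the optimal breakdown threshold is exactly $\gamma=\sqrt{1+\lambda}-1$. In contrast, with $m$ features, the trimmed factorization of Liu, Li, Vorobeychik and Oprea breaks down at $\gamma=O(\lambda/m)$, and every learner that minimizes a scale of the distances to the subspace breaks down at $\gamma=O(\lambda/\sqrt m)$.

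## 1 Introduction

Regression with many features often begins by projecting them onto a low-dimensional subspace. Information lost in this step cannot be restored later, so it is a natural target for poisoning.

Liu, Li, Vorobeychik and Oprea [1] study an attacker who adds $n_1=\gamma n$ rows to $n$ clean ones. They recover the subspace by a trimmed matrix factorization, and they give a threshold for exact recovery without noise. With noise, their sufficient condition requires every wrong subspace, fitted to any $n-n_1$ clean rows, to leave a larger residual than the true subspace leaves on all $n$. This cannot hold, because a wrong subspace may be arbitrarily close to the true one. It therefore remains to determine how much poisoning can be tolerated with noise, and whether trimming reaches that limit.

We answer these questions for Gaussian rows, the model used in the experiments of [1]. Our contributions are the following.

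- **A lower bound for all learners.** If the signal's standard deviation exceeds that of the noise by a factor smaller than $1+\gamma$, the attacker can hide one of its directions completely. Hence no learner guarantees more than $(1+\gamma)^{-2}$ of a principal variance.
- **A matching learner.** The direction that maximizes $\prod_i|\langle w,x_i\rangle|$ attains this bound. It needs no knowledge of $\gamma$ or the covariance. A number of clean rows linear in the dimension suffices, even when most rows are malicious.
- **A barrier for trimming.** We find the exact breakdown threshold of the class of learners that minimize a scale of the distances to the subspace. It tends to zero as the dimension grows.

**Related Work:** Noise-free recovery among adversarial outliers is studied in [2, 3]. For noisy data, Xu, Caramanis and Mannor [4] capture a positive share of a sufficiently strong signal when the outliers are a minority. The covariance estimators of [5, 6] yield a fraction $1-O(\gamma)$ of the top variance for small $\gamma$. Efficient algorithms reach $1-O(\gamma\log(1/\gamma))$ against an attacker who can also delete rows [7, 8]. To our knowledge, the optimal fraction was not known for any $\gamma>0$, even to first order.

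Lower bounds by indistinguishable contaminations go back to Huber [9] and He and Simpson [10]. They use two hypotheses, whereas we use a continuum. Our learner is projection pursuit [11] with the geometric mean as its scale, which is also the $p\to0$ limit of $L_p$-PCA [12]. Maximizing a product of linear forms is a known method for plank problems [13, 14, 15], and we borrow it from there. Section 5 adapts the comparison of residual distributions developed for regression [16, 17] and orthogonal regression [18].

## 2 Problem Setup and Solution Overview

The learner receives $N=n+n_1$ rows in $\mathbb R^m$, in random order. In the *spiked model* they arise as follows.

1. **Ground truth:** $n$ independent rows are drawn from $\mathcal N(0,\lambda P_V)$. Here $\lambda>0$, and $P_V$ projects onto an unknown subspace $V$ of dimension $k<m$.
2. **Noise:** independent $\mathcal N(0,I)$ noise is added to each row.
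3. **Corruption:** an attacker who knows $V$, the data and the learner adds $n_1=\gamma n$ rows.

In the *general model*, the clean rows have law $\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma$ with eigenvalues $s_1^2\ge\dots\ge s_m^2\ge0$. The spiked model is the case $\Sigma=I+\lambda P_V$. We write
$$M=1+\gamma,\qquad \kappa=\sqrt{1+\lambda}.$$
Unless stated otherwise, $o(1)$ refers to $n\to\infty$, uniformly over the clean distributions in the model and over attackers.

**Definition 1 (Tolerance).** A learner that outputs a unit vector $w$ is *$c$-tolerant for component $j$* if, in the general model, $w^T\Sigma w\ge(c-o(1))s_j^2$ with probability $1-o(1)$.

**Definition 2 (Breakdown).** The *overlap* of a $k$-dimensional subspace $W$ with $V$ is
$$\mathrm{ov}(W,V)=\min_{v\in V,\ \|v\|=1}\|P_Wv\|.$$
A learner *resists* $\gamma$ if, for some $\epsilon>0$, its output in the spiked model has overlap at least $\epsilon$ with probability $1-o(1)$.

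### 2.1 Solution overview and paper organization

Section 3 gives an attack that makes the data rotation invariant in a space slightly larger than $V$. Section 4 shows that this attack is optimal. Section 5 shows that trimming fails under far smaller attacks. The proofs are in the appendices.

We use the Vapnik–Chervonenkis (VC) inequality [19] in the following form. Over a class of sets of VC dimension $D\ge1$, empirical and true probabilities differ by at most $C\sqrt{(D+\log z)/n}$ with probability at least $1-1/z$. Throughout, $C$ denotes an absolute constant.

## 3 Limits of Robust Subspace Recovery

### 3.1 Warmup: Hiding a Line in a Plane

An attacker can imitate any distribution that contains the clean one as a large enough mixture component.

**Lemma 1.** Let $P$ be the clean distribution, and let $Q$ be a distribution with $P\le M_0Q$ for some $M_0<M$. Without seeing the clean rows, an attacker can bring the poisoned data within total variation distance $\exp(-n(1-M_0/M)^2/2)$ of $N$ independent draws from $Q$.

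In the plane, a centered Gaussian with standard deviations $\kappa$ and $1$ has density at most $\kappa$ times that of $\mathcal N(0,\kappa^2I)$, whatever its orientation. So when $\kappa<M$, the attacker can erase the orientation.

### 3.2 Dealing with Higher Rank

The same attack hides $V$ among all hyperplanes of a $(k+1)$-dimensional space.

**Theorem 1.** Suppose $\kappa<M$. Let $0<\epsilon<1$, and let $\nu$ be uniform on the unit sphere of $\mathbb R^{k+1}$.

(a) For every learner that outputs a unit vector $w$, some $V$ and some attacker give
$$\Pr[\|P_Vw\|\le\epsilon]\ge\Pr[\nu_1^2\ge1-\epsilon^2]-o(1).$$

(b) For every learner that outputs a $k$-dimensional subspace $W$, some $V$ and some attacker give
$$\Pr[\mathrm{ov}(W,V)\le\epsilon]\ge\Pr[|\nu_1|\le\epsilon]-o(1).$$

For $k=1$, both probabilities on the right equal $\frac2\pi\arcsin\epsilon$. The one in (b) tends to $1$ as $k$ grows.

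**Corollary 1.** No learner resists $\gamma>\sqrt{1+\lambda}-1$. For $\gamma>0$ and $j<m$, no learner is $c$-tolerant for component $j$ with $c>(1+\gamma)^{-2}$.

## 4 Geometric-Mean Principal Components

The following learner meets the bound.

> **Algorithm 1.** For $j=1,\dots,k$:
> 1. Let $E_j$ be the orthogonal complement of $w_1,\dots,w_{j-1}$.
> 2. Ignore the rows orthogonal to $E_j$.
> 3. Let $w_j$ be a unit vector in $E_j$ that maximizes $\prod_i|\langle w,x_i\rangle|$.
>
> **return** $w_1,\dots,w_k$.

A single row can make the objective vanish in any chosen direction, so the objective itself is not robust. Its maximizer is robust because of a deterministic inequality. Write $a_+=\max(a,0)$.

**Lemma 2.** Let $x_1,\dots,x_N$ be nonzero vectors in a Euclidean space, and let the unit vector $w$ maximize $\prod_i|\langle w,x_i\rangle|$. Then every vector $u$ satisfies
$$\frac1N\sum_{i=1}^N\sqrt{\left(\frac{\langle u,x_i\rangle}{\langle w,x_i\rangle}\right)_{+}}\ \le\ \sqrt{\frac{\|u\|+\langle u,w\rangle}{2}}.$$

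All terms on the left are nonnegative. Discarding the malicious ones therefore leaves the same bound for the clean average, multiplied by $N/n=M$. For Gaussian rows the ratio has a Cauchy distribution, and the expected value of each term has a closed form. Taking $u$ to be the reflection of $w$ about the top principal axis gives the following result.

**Theorem 2.** In the general model, let $z>1$ and $\xi=C((m+\log z)/n)^{1/6}$. With probability at least $1-1/z$, simultaneously for all $\gamma$, all attackers and all $j\le k$,
$$w_j^T\Sigma w_j\ \ge\ \frac{1-\xi}{(1+\gamma)^2}\,s_j^2 .$$
Thus the optimal tolerance for each component $j<m$ is exactly $(1+\gamma)^{-2}$.

The error $\xi$ depends neither on $\gamma$ nor on $\Sigma$. Rescaling individual rows does not change the output, so the theorem also holds for centered elliptical distributions with no atom at the origin, with $\Sigma$ the scatter matrix.

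In the spiked model, Theorem 2 also determines the best correlation below the threshold, up to a small constant factor.

**Theorem 3.** Suppose $\kappa>M$, and let
$$\rho=\frac1M\sqrt{\frac{\kappa^2-M^2}{\kappa^2-1}}.$$

(a) With probability $1-o(1)$, Algorithm 1 gives $\|P_Vw_j\|\ge\rho-o(1)$ for all $j\le k$.

(b) Let $k=1$. For every learner, some $V$ and some attacker force $\|P_Vw\|\le\pi\rho/\sqrt2$ with probability at least $\rho-o(1)$.

For $k\ge2$, part (a) concerns the basis vectors separately and does not bound the overlap of their span. In rank two, a joint maximization does.

**Theorem 4.** Let $k=2$ and $\kappa>M$. The learner that returns a plane $W$ maximizing $\prod_i\|P_Wx_i\|$ over the nonzero rows resists $\gamma$.

By Corollary 1 and Theorems 3 and 4, the optimal breakdown threshold in ranks one and two is exactly $\sqrt{1+\lambda}-1$.

## 5 Limits of Trimmed Optimization

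Let $r_{(1)}(W)\le\dots\le r_{(N)}(W)$ be the distances from the rows to $W$. We call a learner *distance-based* if it minimizes $S(r_{(1)},\dots,r_{(N)})$ over $k$-dimensional subspaces, where $S$ is

- nondecreasing in each argument,
- homogeneous of degree one, and
- positive whenever at most $2k$ of its arguments vanish.

Algorithm 2 of [1] is the case $S=(\sum_{i\le n}r_{(i)}^2)^{1/2}$. Other examples are $\ell_p$ norms, quantiles and the robust scales of [20].

Let $d=m-k$. For $0\le j\le\min(k,d)$, let $F_j$ be the distribution function of $\chi^2_{d-j}+(1+\lambda)\chi^2_j$, with independent summands. Set
$$\Delta_j=\sup_t\,\bigl(F_0(t)-F_j(t)\bigr).$$

**Theorem 5.** Let $1\le j\le\min(k,d)$, and let $W_0$ be spanned by $k-j$ directions in $V$ and $j$ directions in $V^\perp$.

(a) If $\gamma>\Delta_j$, then for any neighborhood of $W_0$, an attacker can force the output of every distance-based learner into it with probability $1-o(1)$. Moreover, when $d-j>2$,
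$$\Delta_j\le\frac{j\lambda}{2\sqrt{\pi(d-j-2)}}.$$

(b) For Algorithm 2 of [1], the same conclusion holds whenever $j\lambda/(d+j\lambda)<\gamma<1$.

(c) If $\gamma<\Delta_1$, some distance-based learner resists $\gamma$.

Thus $\Delta_1$ is the exact threshold for this class, in every rank. Squared distances fluctuate by about $\sqrt d$ because of the noise, while losing a direction adds only $\lambda$ on average. A few perfectly fitted malicious rows outweigh that change.

For $k=1$, the thresholds compare as follows.

| Learner | Breakdown threshold | $m=400,\ \lambda=3$ |
|---|---|---|
| Trimmed factorization [1] | at most $\lambda/(m-1+\lambda)$ | below $0.0075$ |
| Best distance-based learner | at most $\lambda/(2\sqrt{\pi(m-4)})$ | below $0.043$ |
| Algorithm 1, which is optimal | exactly $\sqrt{1+\lambda}-1$ | $1$ |

The experiments of [1] have $\lambda$ far above $m$, so they do not encounter this barrier.

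## 6 Conclusion

Adding $\gamma n$ rows to Gaussian data reduces the principal variance that a learner can guarantee by exactly a factor of $(1+\gamma)^2$. Trimming falls short of this limit by a margin that grows with the dimension, and so does every other scale of the distances.

Two questions remain open. For $k\ge3$, we have not shown that a subspace with positive overlap can be found whenever $\kappa>M$. Also, Algorithm 1 can be run by solving one concave maximization in each cell of a hyperplane arrangement, which takes time exponential in $m$. We do not know whether its guarantee is attainable in polynomial time.

## A Proofs for Section 3

### A.1 Lemma 1

Write $Q=M_0^{-1}P+(1-M_0^{-1})A$ for a distribution $A$. The attacker draws $B\sim\mathrm{Bin}(N,1/M_0)$. If $B\ge n$, it adds $B-n$ fresh rows from $P$ and $N-B$ rows from $A$. Otherwise it adds arbitrary rows.

The shuffled data can be coupled with an independent sample from $Q$ so that the two agree whenever $B\ge n$. Since $\mathbb EB=nM/M_0\ge n$, the Chernoff bound gives $\Pr[B<n]\le\exp(-n(1-M_0/M)^2/2)$. ∎

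### A.2 Theorem 1

Fix a subspace $T$ of dimension $k+1$, and let $Q=\mathcal N(0,I+\lambda P_T)$. For a unit vector $\nu\in T$, let $V=T\cap\nu^\perp$. The density of the clean distribution with respect to $Q$ is
$$\kappa\exp\left(-\frac{\lambda\langle\nu,x\rangle^2}{2(1+\lambda)}\right)\le\kappa<M.$$
Choose $\nu$ uniformly and apply Lemma 1. At a cost of $o(1)$ in probability, we may assume that the learner's output is independent of $\nu$.

For (a), let $\bar w$ be a unit vector of $T$ of which $P_Tw$ is a multiple. Then $\|P_Vw\|^2\le1-\langle\nu,\bar w\rangle^2$, and $\langle\nu,\bar w\rangle$ is distributed as $\nu_1$.

For (b), choose a unit vector $v\in T\cap W^\perp$, which exists because $\dim T>\dim W$. Almost surely $v'=P_Vv/\|P_Vv\|$ is defined, and the sine of its angle with $v$ is $|\langle\nu,v\rangle|$. Since $v\perp W$,
$$\mathrm{ov}(W,V)\le\|P_Wv'\|\le|\langle\nu,v\rangle|.$$
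Again $\langle\nu,v\rangle$ is distributed as $\nu_1$.

Each bound holds on average over $V$, so it holds for some $V$. ∎

### A.3 Corollary 1

The first claim follows from Theorem 1(b). For the second, given $c>M^{-2}$, choose $\kappa\in(1,M)$ and $\epsilon\in(0,1)$ with $(1+\lambda\epsilon^2)/\kappa^2<c$. Apply Theorem 1(a) with $k=j$, using $w^T\Sigma w=1+\lambda\|P_Vw\|^2$ and $s_j^2=\kappa^2$. ∎

## B Proofs for Section 4

### B.1 Lemma 2

We use the classical identity
$$\frac1{2\pi}\int_0^\infty\log|1+t\zeta|\;t^{-3/2}\,dt=\operatorname{Re}\sqrt\zeta=\sqrt{\frac{|\zeta|+\operatorname{Re}\zeta}2},\qquad\zeta\in\mathbb C.\tag{1}$$
The integral converges absolutely. For $\zeta>0$, integration by parts turns the left side into $\frac1\pi\int_0^\infty\zeta(1+t\zeta)^{-1}t^{-1/2}dt=\sqrt\zeta$. Analytic continuation of the integral of $\log(1+t\zeta)$ gives (1) off the negative axis. Monotone convergence as $\arg\zeta\uparrow\pi$, with $|\zeta|$ fixed, gives it on that axis.

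The maximal product is positive, so $a_i=\langle u,x_i\rangle/\langle w,x_i\rangle$ is defined. Choose $\zeta$ with $|\zeta|=\|u\|$ and $\operatorname{Re}\zeta=\langle u,w\rangle$. Then $\|w+tu\|=|1+t\zeta|$ for real $t$. Comparing $w$ with $(w+tu)/\|w+tu\|$ gives, for almost every $t>0$,
$$\sum_{i=1}^N\log|1+ta_i|\le N\log|1+t\zeta|.$$
Integrate against $t^{-3/2}dt/(2\pi)$ and apply (1) to each term. ∎

### B.2 Theorem 2

The sets $\{x:\langle a,x\rangle\langle a',x\rangle>0\}$ are unions of two intersections of two halfspaces, so they have VC dimension $O(m)$. With probability at least $1-1/z$, their empirical probabilities on the clean rows are all within
$$\eta=C\sqrt{(m+\log z)/n}$$
of their true probabilities. We work on this event, and the rest of the proof is deterministic. We may assume $7\eta^{1/3}<1$ and $s_j>0$, since otherwise the claim is trivial.

**Notation.** Put $w=w_j$. Let $e\in E_j$ be a unit top eigenvector of the compression of $\Sigma$ to $E_j$, with eigenvalue $s^2$. By the Courant–Fischer theorem, $s\ge s_j$. Choose the sign of $e$ so that $c=\langle e,w\rangle\ge0$. Then $e^T\Sigma w=s^2c$.

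The set $\{\langle e,x\rangle^2>0\}$ has probability one, so it contains a clean row. That row is not ignored, and hence is not orthogonal to $w$. Clean rows lie in the range of $\Sigma$ almost surely, so $w^T\Sigma w>0$. Define
$$r=s/\sqrt{w^T\Sigma w}.$$

**Choice of $u$.** Set
$$\theta=\eta^{1/6},\qquad b=\max(c,\theta/r),\qquad \ell=\frac1{2b},\qquad u=e-\ell w.$$
When $b=c$, the vector $u$ is a positive multiple of the reflection $2ce-w$. In all cases,
$$0\le r^2b(b-c)\le\theta^2.$$
Since $\|u\|^2=\ell^2+2\ell(b-c)\le(\ell+b-c)^2$ and $\langle u,w\rangle=c-\ell$, we have
$$\|u\|+\langle u,w\rangle\le b.\tag{2}$$

**The population average.** For $x\sim\mathcal N(0,\Sigma)$, let $Y=\langle u,x\rangle/\langle w,x\rangle$. Regressing the numerator on the denominator shows that $Y$ is Cauchy with location $p$ and scale $q\ge0$, where
$$p=\frac{u^T\Sigma w}{w^T\Sigma w}=r^2c-\ell,\qquad L^2:=p^2+q^2=\frac{u^T\Sigma u}{w^T\Sigma w}=\ell^2+2\ell r^2(b-c).$$

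The function $\operatorname{Re}\sqrt\zeta$ is harmonic in the upper half-plane, has continuous boundary values $\sqrt{t_+}$, and grows like $|\zeta|^{1/2}$. It therefore equals its Poisson integral, which gives
$$\mathbb E\sqrt{Y_+}=\operatorname{Re}\sqrt{p+iq}=\sqrt{(L+p)/2}.$$
This also holds when $q=0$, in which case $Y$ is constant.

From $L\le\ell+r^2(b-c)$ we get $L+\ell\le2\ell(1+\theta^2)$. In particular, $L\le2/b$. Also,
$$L+p=\frac{2\ell r^2(b-c)}{L+\ell}+r^2c\ \ge\ \frac{r^2b}{1+\theta^2}.\tag{3}$$

**The sampling error.** Since $|p|,q\le L$, the Cauchy tail satisfies $\Pr[Y>t]\le2L/t$ for all $t>0$. The event $\{Y>t\}$ is the set $\{\langle u-tw,x\rangle\langle w,x\rangle>0\}$, which belongs to our class.

Give ignored rows the value $Y=0$, and use $\sqrt{y_+}=\int_0^\infty\mathbf 1[y>\tau^2]\,d\tau$. It follows that the average of $\sqrt{Y_+}$ over the clean rows falls below its expectation by at most
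$$\int_0^\infty\min\left(\eta,\frac{2L}{\tau^2}\right)d\tau=2\sqrt{2L\eta}\le4\sqrt{\eta/b}.\tag{4}$$

**Conclusion.** Apply Lemma 2 to the projections onto $E_j$ of the rows that are not ignored. There are at most $Mn$ of them. After discarding the malicious terms, (2), (3) and (4) give
$$\frac{r\sqrt{b/2}}{\sqrt{1+\theta^2}}-4\sqrt{\eta/b}\ \le\ M\sqrt{b/2}.$$
Dividing by $\sqrt{b/2}$ and using $1/b\le r/\theta$, we obtain
$$M\ \ge\ r\left(1-\frac{\theta^2}2-\frac{4\sqrt{2\eta}}\theta\right)\ \ge\ r\,(1-7\eta^{1/3}).$$
Hence $w^T\Sigma w=s^2/r^2\ge(1-14\eta^{1/3})s_j^2/M^2$. Optimality follows from Corollary 1. ∎

### B.3 Theorem 3

The definition of $\rho$ says that $1+\lambda\rho^2=\kappa^2/M^2$. Part (a) follows from Theorem 2 and the identity $w_j^T\Sigma w_j=1+\lambda\|P_Vw_j\|^2$.

For (b), we may assume $\pi\rho/\sqrt2<1$. Let $K$ be the largest integer with $\sin(\pi/2K)\ge\pi\rho/2$, and put $a=\pi/(2K)$. Then $2\le K\le1/\rho$.

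The ratio $\sin\frac\pi{2K}\big/\sin\frac{\pi}{2K+2}$ equals $\sqrt2$ for $K=2$. For $K\ge3$ it is at most $(K+1)/K<\sqrt2$. By the maximality of $K$, we get $\sin a\le\pi\rho/\sqrt2$.

Take $K$ equally spaced lines in a fixed plane, and let $p_1,\dots,p_K$ be the corresponding clean densities. The density $p_i$ is the largest one exactly when the projection of $x$ onto the plane is within angle $a$ of line $i$. Under $p_i$, this event has probability $\frac2\pi\arctan(\kappa\tan a)$. Thus
$$M_0:=\int\max_ip_i=\frac{\arctan(\kappa\tan a)}a=\frac1a\int_0^a\frac{\kappa\,dt}{1+\lambda\sin^2t}.$$
Put $y=\sqrt\lambda\sin a$. Since $\sin t\ge(t/a)\sin a$ on $[0,a]$,
$$M_0\le\kappa\,\frac{\arctan y}y<\frac\kappa{\sqrt{1+4y^2/\pi^2}}\le\frac\kappa{\sqrt{1+\lambda\rho^2}}=M.$$
With $t=\arctan y$, the strict inequality is equivalent to $\csc^2t-t^{-2}<1-4/\pi^2$. This holds because $\csc^2t-t^{-2}=\sum_{l\ne0}(t-l\pi)^{-2}$ is strictly increasing on $(0,\pi/2]$.

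Apply Lemma 1 to the distribution with density $\max_ip_i/M_0$, choosing $V$ uniformly among the $K$ lines. Up to probability $o(1)$, the output $w$ is independent of $V$. For every unit vector $w$, at least one of the lines has $\|P_Vw\|\le\sin a$. This event therefore has probability at least $1/K-o(1)\ge\rho-o(1)$ for some $V$. ∎

### B.4 Theorem 4

Let $W$ be the output and let $v\perp W$ be a unit vector. Define $\phi(x)\in[0,\pi/2]$ by $\tan\phi=\|P_Wx\|/|\langle v,x\rangle|$.

For $0<a<\pi/2$, let $W'$ be a plane in $W\oplus\mathbb Rv$ whose normal is uniform among the directions at angle $a$ from $v$. For a nonzero row $x$,
$$\frac{\|P_{W'}x\|^2}{\|P_Wx\|^2}=\frac{(1-c)(1+c)}{\sin^2\phi},\qquad c=\cos a\cos\phi+\sin a\sin\phi\cos\omega,$$
where $\omega$ is a uniform angle. Apply the identity $\mathbb E\log(A+B\cos\omega)=\log\frac{A+\sqrt{A^2-B^2}}2$ to the factors $1-c$ and $1+c$. This gives
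$$\mathbb E\log\frac{\|P_{W'}x\|}{\|P_Wx\|}=\log\cos^2\frac a2+h_a(\phi),\qquad h_a(\phi)=\left(\log\frac{\tan(a/2)}{\tan(\phi/2)}\right)_+.$$
Since $W$ is a maximizer and $h_a\ge0$,
$$\frac1n\sum_{\text{clean }i}h_a(\phi(x_i))\le-M\log\cos^2\frac a2.\tag{5}$$
As $a\to0$, the right side is asymptotic to $Ma^2/4$.

Now consider any fixed pair $(W,v)$ with $v\in V\cap W^\perp$, and a clean row $x$. Then $\langle v,x\rangle\sim\mathcal N(0,\kappa^2)$ is independent of $P_Wx$. The two variances of $P_Wx$ are $1$ and at most $\kappa^2$. With independent standard normals $g_i$, as $t\to0$,
$$\Pr[\tan\phi\le t]\ge\Pr[g_1^2+\kappa^2g_2^2\le t^2\kappa^2g_3^2]\sim\kappa t^2/2.$$
Hence, as $a\to0$ and uniformly over such pairs,
$$\mathbb Eh_a(\phi)=\int_0^a\Pr[\phi<t]\,\frac{dt}{\sin t}\ge(1-o(1))\,\kappa a^2/4.$$

Because $\kappa>M$, we can fix $a$ and $H$ so that $\mathbb E\min(h_a,H)$ exceeds the right side of (5) by a fixed margin for all these pairs. By continuity and compactness, half of this margin persists for all pairs $v\perp W$ with $\mathrm{dist}(v,V)\le\epsilon$, for some $\epsilon>0$.

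The level sets of $\phi$ are quadrics. The VC inequality therefore gives uniform convergence of the clean averages of $\min(h_a,H)$. So with probability $1-o(1)$, every such pair violates (5).

If $\mathrm{ov}(W,V)\le\epsilon$, then $W^\perp$ contains a unit vector within distance $\epsilon$ of $V$. The output thus has overlap greater than $\epsilon$ with probability $1-o(1)$. ∎

## C Proof of Theorem 5

For a clean row $x$, the variable $\mathrm{dist}(x,W_0)^2$ has distribution function $F_j$. For any $k$-dimensional $W$, the distribution function of $\mathrm{dist}(x,W)^2$ is at most $F_0$, because $\Sigma\succeq I$. By the VC inequality for quadrics, the empirical versions of these functions converge uniformly in $W$ and $t$.

**The attack.** Let $\mathcal U$ be an open neighborhood of $W_0$, and let $R$ be the largest norm of a clean row. Choose $n_1\ge k$ vectors in $W_0$ such that any $k$ of them span it. The $k$-th smallest distance from these vectors to $W$ is continuous and positive on the compact complement of $\mathcal U$. After scaling the vectors, every $W\notin\mathcal U$ is therefore at distance at least $2R$ from all but at most $k-1$ of them. The attacker adds the scaled vectors.

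**Part (a).** Since $\gamma>\Delta_j$ and $F_j$ is a continuous distribution function, there are $\theta\in(1/4,1)$ and $\eta>0$ such that
$$F_0(t)\le F_j(\theta t)+\gamma-3\eta\qquad\text{for all }t.$$
Suppose that all empirical errors are at most $\eta$ and that $k\le\eta n$. Let $W\notin\mathcal U$ and $0\le t<4R^2$. Counting both clean and malicious rows,
$$\begin{aligned}
\#\{i:\mathrm{dist}(x_i,W)^2\le t\}&\le k+n(F_0(t)+\eta)\\
&\le n_1+n(F_j(\theta t)-\eta)\\
&\le\#\{i:\mathrm{dist}(x_i,W_0)^2\le\theta t\}.
\end{aligned}$$
For $t\ge4R^2$, the last count equals $N$. Hence $r_{(i)}(W_0)\le\sqrt\theta\,r_{(i)}(W)$ for every $i$.

Almost surely, $W$ contains at most $k$ clean rows and $k-1$ malicious ones, so its objective is positive. The objective at $W_0$ is at most $\sqrt\theta$ times as large. Thus $W$ is not a minimizer.

To bound $\Delta_j$, let $Z\sim\chi^2_j$, and let $f$ be the density of an independent $\chi^2_{d-j}$. Then
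$$F_0(t)-F_j(t)=\Pr\bigl[t-(1+\lambda)Z<\chi^2_{d-j}\le t-Z\bigr]\le j\lambda\sup f.$$
With $a=(d-j-2)/2$, Stirling's bound gives
$$\sup f=\frac{a^ae^{-a}}{2\Gamma(a+1)}\le\frac1{2\sqrt{\pi(d-j-2)}}.$$

**Part (b).** At $W_0$, keeping all malicious rows and the first $n-n_1$ clean rows gives a sum of squared distances equal to
$$n\bigl((1-\gamma)(d+j\lambda)+o(1)\bigr)$$
with probability $1-o(1)$.

At any $W\notin\mathcal U$, the $n$ closest rows include all but at most $k-1$ clean ones. The clean sample covariance converges to $\Sigma\succeq I$, and $R^2=O(\log n)$ with probability $1-o(1)$. The trimmed sum is therefore at least $n(d-o(1))$, uniformly in $W\notin\mathcal U$. The hypothesis on $\gamma$ gives $(1-\gamma)(d+j\lambda)<d$, so no such $W$ is a minimizer.

**Part (c).** Choose $t$ and $\alpha$ with $F_1(t)+\gamma<\alpha<F_0(t)$, and let $S=r_{(\lceil\alpha n\rceil)}$. With probability $1-o(1)$, the objective at $V$ is at most $\sqrt t$. The output $W$ is then within distance $\sqrt t$ of at least $(\alpha-\gamma)n$ clean rows. For a fresh clean row $x$, uniform convergence gives
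$$\Pr[\mathrm{dist}(x,W)^2\le t]\ge\alpha-\gamma-o(1).\tag{6}$$

If $\mathrm{ov}(W,V)\le\epsilon$, the compression of $\Sigma$ to $W^\perp$ has one eigenvalue at least $1+\lambda(1-\epsilon^2)$ and all others at least $1$. The left side of (6) is then bounded by a quantity that tends to $F_1(t)$ as $\epsilon\to0$. Since $F_1(t)<\alpha-\gamma$, this contradicts (6) for a small fixed $\epsilon$ and large $n$. ∎
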